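# The privacy cost of versatile learning for non-smooth loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local privacy mechanism is versatile if each record is randomized once and the output serves loss functions chosen later. The zero-inflated Laplace mechanism of Lu, Chen and Qiu is versatile for non-smooth losses, but it publishes a fixed fraction of the records unchanged. We determine how accurate a versatile release can be under every trade-off function $f$, which we represent by a random privacy budget $\mathcal E$. Records have bounded attributes. Under attribute-level privacy, we consider means of bounded single-index functions of $L^2$-smoothness $s$, where the index has a bounded density. The minimax squared error, taken uniformly over the dimension, has the order
$$\int_1^\infty \frac{\omega^{-2s-1}\,d\omega}{1+n\,\mathbb E\exp(-\omega^2e^{-2\mathcal E/3})}.$$
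One additive noise, which depends only on $f$, attains this rate for all $n$ and $s$. Dimension-free root-$n$ estimation is therefore possible under Rényi privacy of order $\alpha$ exactly when $\alpha<1+2s/3$, and never under pure or Gaussian privacy. For median regression with a bounded conditional density and a curved risk, the non-private rate $d/n$ is attainable uniformly in the dimension $d$ exactly when $\alpha<4/3$. Under individual-level privacy in a fixed dimension $d>2s$, we also find the minimax rate for every $f$, and the critical order is $1+2s/d$. Zero inflation is unnecessary at any positive smoothness, but a release that serves all continuous losses at the root-$n$ rate must have $f(0)<1$.

*MSC:* Primary 62C20; secondary 68P27, 62F12.

*Keywords:* Attribute differential privacy, corrected loss, M-estimation, minimax rate, trade-off function.

## 1. Introduction

A data provider rarely knows which models will be fitted to the data it releases. Lu, Chen and Qiu (2025) call a privacy mechanism *versatile* if it needs no advance knowledge of the task, supports any number of analyses, and accommodates records that arrive later. Randomizing each record once meets the last two requirements. The difficulty is to recover the risk of a general loss from the randomized records.

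Their solution is the zero-inflated symmetric multivariate Laplace (ZIL) mechanism. It gives unbiased corrected losses and root-$n$ M-estimators without smoothness assumptions. It also satisfies an attribute-level guarantee $\beta_{c,\delta}$ that does not deteriorate with the dimension. However, the ZIL noise is zero with probability $\delta$, so about $\delta n$ records are published unchanged, and the correction divides by $\delta$. Kormos and van der Vaart (2026) use a similar atom for semiparametric inference, and remark that inverting a mechanism on a general sample space seems difficult without one. This raises the question of how much privacy versatility really costs.

Three lines of work bear on this question. The first gives minimax theory for a locally private task that is fixed in advance (Duchi, Jordan and Wainwright, 2018; Duchi and Rogers, 2019; Rohde and Steinberger, 2020; Duchi and Ruan, 2024). The second concerns non-interactive learning under pure or approximate privacy. It includes algorithms for convex and linear models (Smith, Thakurta and Upadhyay, 2017; Wang, Smith and Xu, 2019), exponential lower bounds in high dimension (Dagan and Feldman, 2020), and a factorization-norm theory for finite query sets (Edmonds, Nikolov and Ullman, 2020). The third develops algorithms with per-attribute guarantees (Ghazi et al., 2023). To our knowledge, none of them identifies the trade-off functions that permit a versatile release.

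This paper identifies them, for bounded records and under bounded-density assumptions. Any symmetric trade-off function corresponds to pure differential privacy with a random public budget $\mathcal E$, and zero inflation corresponds to an atom of $\mathcal E$ at infinity. We show that the decisive quantity is the tail of $\mathcal E$.

Our main result, Theorem 5.1, gives the dimension-free minimax rate for single-index functions under attribute-level privacy. It covers every trade-off function, sample size and smoothness $s>0$. The root-$n$ rate is attainable if and only if an explicit integral converges, and the borderline tail is $\mathbb P(\mathcal E>\varepsilon)\approx e^{-2s\varepsilon/3}$. The upper bound comes from a noise in which the atom is replaced by a narrow spike of random width. The lower bound applies to all non-interactive local mechanisms, including those that encode the attributes jointly.

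The same integral decides whether median regression can be carried out at the non-private rate $d/n$, even by a mechanism built for that task alone (Theorem 6.1). For individual-level privacy in a fixed dimension $d>2s$, we obtain the corresponding rate for general functions of the record (Theorem 5.2). It follows that the limiting ZIL guarantee $\beta_c$, with no zero inflation, already suffices at every positive smoothness. In contrast, the atom cannot be removed if all continuous losses are to be served (Theorem 5.3).

The paper is organized as follows. Section 2 reviews trade-off functions. Section 3 introduces the mechanism, and Section 4 constructs the corrected loss. Section 5 gives the minimax rates, Section 6 treats M-estimation, and Section 7 discusses limitations. All proofs are in the supplementary material (SM) at the end.

## 2. Background on Differential Privacy

Records $X_1,\dots,X_n$ are i.i.d. from a distribution $P$ on $\mathcal X_d=[-1/2,1/2]^d$. Let $\mu$ be the uniform distribution on $\mathcal X_d$, and write $Pg=\int g\,dP$. A *mechanism* is a Markov kernel $Q=(Q_x)_{x\in\mathcal X_d}$ with an arbitrary output space, applied independently to each record.

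The trade-off function $T(P_0,P_1)(a)$ is the smallest type II error among tests of $P_0$ against $P_1$ with level $a$.

**Definition 2.1** (Dong, Roth and Su, 2022; Lu, Chen and Qiu, 2025). A mechanism is *$f$-DP* if $T(Q_x,Q_{x'})\ge f$ for all $x,x'$. It is *$f$-attribute differentially private* ($f$-ADP) if this holds whenever $x$ and $x'$ differ in one coordinate.

As usual we take $f$ symmetric, and we exclude the function $f(a)=1-a$, which allows no information to be released. Define the *budget* of $f$ by
$$\mathcal E=\big|\log|f'(\xi)|\big|\in[0,\infty],\qquad \xi\sim\mathrm{Unif}(0,1).$$
This has the law of the absolute log-likelihood ratio of any pair with trade-off function $f$. By symmetry, that law is the same under both hypotheses, and given $\mathcal E$ the sign of the log-likelihood ratio is a randomized response with parameter $\mathcal E$. We use the following standard consequences.

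**Proposition 2.1** (Blackwell, 1953; Kairouz, Oh and Viswanath, 2015; Dong, Roth and Su, 2022).

(i) *The function $f$ is the trade-off function of the experiment that publishes $\mathcal E$ and a secret bit flipped with probability $1/(1+e^{\mathcal E})$. If $T(P_0,P_1)\ge f$, every Csiszár divergence between $P_0$ and $P_1$ is at most that of this experiment.*

(ii) *We have $T(P_0,P_1)\ge f$ if and only if, for all events $B$ and all $u\ge1$,*
$$P_0(B)\le uP_1(B)+\delta_f(u),\qquad \delta_f(u)=\mathbb E\frac{(e^{\mathcal E}-u)_+}{1+e^{\mathcal E}},$$
*and the same holds with $P_0$ and $P_1$ exchanged. In that case,*
$$P_0(B)\le uP_1(B)+\mathbb P(e^{\mathcal E}>u)\quad\text{for all }u>0.\tag{2.1}$$

(iii) *A mechanism that draws $\mathcal E$ independently of the record, publishes it, and then runs a pure $\mathcal E$-DP (or $\mathcal E$-ADP) mechanism is $f$-DP (or $f$-ADP).*

Both guarantees are preserved by post-processing and by mixing. Note that $\mathbb P(\mathcal E=\infty)=1-f(0)$.

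For $(\varepsilon,\delta)$-privacy, $\mathcal E$ equals $\infty$ with probability $\delta$ and $\varepsilon$ otherwise. For Gaussian privacy, $\mathcal E$ is the absolute value of a normal variable. For the function $\beta_c$ of Lu, Chen and Qiu,
$$\mathcal E=\big|cGW^{-1/2}+c^2/(2W)\big|,\tag{2.2}$$
with independent $G\sim N(0,1)$ and $W\sim\mathrm{Exp}(1)$. Their $\beta_{c,\delta}$ mixes this law with an atom of mass $\delta$ at infinity.

Throughout, $\varepsilon_0\in(0,1]$ is any number with $\mathbb P(\mathcal E\ge\varepsilon_0)\ge\varepsilon_0$. The constants in our minimax bounds depend on $f$ at most through $\varepsilon_0$.

## 3. Spike-Inflated Laplace Mechanism and its Privacy Guarantee

### 3.1. Spike-Inflated Laplace Distribution

Let $\mathrm{Lap}(b)$ have density $e^{-|t|/b}/(2b)$. Define the *spike-inflated Laplace* distribution by
$$\mathrm{SIL}(\varepsilon)=\begin{cases}\mathrm{Lap}(1/\varepsilon),&0<\varepsilon\le1,\\ (1-h^2)\,\mathrm{Lap}(h)+h^2\,\mathrm{Lap}(1),\quad h=e^{-(\varepsilon-1)/3},&1<\varepsilon<\infty,\end{cases}$$
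and let $\mathrm{SIL}(\infty)$ be the point mass at zero. Write $\chi_\varepsilon$ for its characteristic function.

For large $\varepsilon$ the variance has order $e^{-2\varepsilon/3}$. Geng and Viswanath (2016) showed that this order is optimal for additive noise on a single query. Laplace scale mixtures were used for privacy by Mohammady et al. (2020). We use one because its characteristic function is bounded below by that of the normal law with the same variance.

### 3.2. SIL Mechanism and Privacy Guarantee

**Definition 3.1** (SIL mechanism). For each record $X$, draw a fresh budget $\mathcal E$. If $\mathcal E=0$, publish only $\mathcal E$. Otherwise draw $N_1,\dots,N_d$ independently from $\mathrm{SIL}(\mathcal E)$, and publish $\mathcal E$ and $Z=X+N$.

**Theorem 3.1.** *The SIL mechanism is $f$-ADP in every dimension. If $f(0)=1$, then with probability one no attribute is published unchanged.*

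All attributes of a record share one budget, and the budget is public. The accuracy of the release will be described by
$$\Lambda_A(\omega)=\mathbb E\exp(-\omega^2e^{-2\mathcal E/3}).$$
The next proposition shows that this function also limits every other mechanism. It is the key to our lower bounds.

**Proposition 3.1.** *Let $X\sim\mu$, and let $X'\in\mathcal X_d$ be the output of any $f$-ADP mechanism applied to $X$. If $d\ge2\omega^2$, then*
$$\mathbb E\exp\big(-\omega^2\|X-X'\|^2/d\big)\le11\,\Lambda_A(\omega/9).$$

The number 3 in $\Lambda_A$ has a simple origin. To reconstruct a record with root mean square error $h$, most attributes must be located to within $h$, and only a fraction $h^2$ of them may be grossly wrong. The first requirement costs a likelihood ratio of $h^{-1}$, and the second a further factor $h^{-2}$.

## 4. Versatile Differentially Private Estimation

### 4.1. Corrected Loss

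For $s>0$, let $\mathcal H_s(\mathbb R^q)$ consist of the measurable $\varphi:\mathbb R^q\to[-1,1]$ whose distributional Fourier transform is a function on $\{\|\omega\|>1\}$ satisfying
$$\int_{\|\omega\|>R}|\hat\varphi(\omega)|^2d\omega\le R^{-2s}\qquad\text{for all }R\ge1 .$$
Up to constant factors, $\mathcal H_{1/2}$ contains the derivatives of the check and hinge losses, and all bounded, compactly supported functions of bounded variation. The Huber score and the clipped ReLU belong to $\mathcal H_{3/2}$. Compactly supported $s$-Hölder functions belong to $\mathcal H_s$.

After the release, an analyst chooses $\varphi\in\mathcal H_s(\mathbb R^q)$ and a $q\times d$ matrix $A$, and wants to estimate $\mathbb E\varphi(AX)$. The case $q=1$ covers single-index losses and scores. The case $A=I_d$ covers general functions of the record. Put
$$K_\varepsilon(\omega)=\prod_{l=1}^d\chi_\varepsilon\big((A^\top\omega)_l\big),\qquad \Gamma(\omega)=\mathbb E\big[K_{\mathcal E}(\omega)^2;\ \mathcal E\ge\varepsilon_0\big].$$
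Fix a smooth even function $\zeta:\mathbb R^q\to[0,1]$ that equals one near the closed unit ball and vanishes for $\|\omega\|\ge2$. For $t\ge0$, let
$$m_\varepsilon=K_\varepsilon\Big\{\frac{\zeta}{\Gamma}+\frac{1-\zeta}{\Gamma+t}\Big\},\qquad b_{\varepsilon,l}(\omega)=-\frac{\chi_\varepsilon'}{\chi_\varepsilon}\big((A^\top\omega)_l\big).$$
Write $m(D)\varphi$ for the function with Fourier transform $m\hat\varphi$. The corrected versions of $\varphi(Ax)$ and $x_l\varphi(Ax)$ are
$$\tilde\varphi=\{m_{\mathcal E}(D)\varphi\}(AZ),\qquad \tilde\varphi_l=Z_l\,\tilde\varphi-\{(i\,b_{\mathcal E,l}\,m_{\mathcal E})(D)\varphi\}(AZ).\tag{4.1}$$
Both are set to zero when $\mathcal E<\varepsilon_0$.

For a nonincreasing function $\Lambda$ with values in $(0,1]$, define
$$r_n(s,\Lambda)=\int_1^\infty\frac{\omega^{-2s-1}\,d\omega}{1+n\Lambda(\omega)},\qquad J(s,\Lambda)=\int_1^\infty\frac{\omega^{-2s-1}\,d\omega}{\Lambda(\omega)}.$$
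By monotone convergence, $nr_n(s,\Lambda)\uparrow J(s,\Lambda)$.

**Theorem 4.1.** *Let $\varphi\in\mathcal H_s(\mathbb R^q)$ and $\|A\|_{\rm op}\le2$. Suppose that $AX$ has a density bounded by $L\ge1$. The following hold with a constant $C$ that depends only on $(s,q,\varepsilon_0)$.*

(i) *With $t=1/n$, the average of $\tilde\varphi$ over the $n$ records estimates $\mathbb E\varphi(AX)$ with mean squared error at most $CL\,r_n(s,\Lambda_A)$.*

(ii) *If $J(s,\Lambda_A)<\infty$ and $t=0$, then $\tilde\varphi$ and $\tilde\varphi_l$ are unbiased for the means of $\varphi(Ax)$ and $x_l\varphi(Ax)$. Their second moments are at most $CL\,J(s,\Lambda_A)$.*

### 4.2. Connection to Measurement Error Literature

Correcting an estimating function for measurement error goes back to Stefanski (1989). The weights $K_{\mathcal E}/\Gamma$ are those of Delaigle and Meister (2008) for deconvolution with heteroscedastic errors. Removing bias through rare, highly accurate draws is the principle behind the estimators of Rhee and Glynn (2015).

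In measurement error problems the distribution of the noise levels is given. Here it is designed, subject to the privacy constraint. With a constant budget and a dense unit vector $a$, the error $a^\top N$ is nearly normal, so deconvolution has logarithmic rates. A shared random budget makes this error nearly a normal scale mixture with an observed scale. The next section shows that, for single-index functions and uniformly over the dimension, no other design has a better rate.

## 5. Minimax Properties of Versatile Mechanisms

### 5.1. Attribute-Level Privacy

Define
$$R^A_{n,d}=\inf_{Q\ f\text{-ADP}}\ \sup_{\varphi\in\mathcal H_s(\mathbb R),\ \|a\|=1}\ \inf_T\ \sup_P\ \mathbb E\big\{T-\mathbb E_P\varphi(a^\top X)\big\}^2 .$$
Here $T$ is any function of the $n$ outputs, and $P$ ranges over the distributions under which $a^\top X$ has a density bounded by 2. The order of the operations expresses versatility: the mechanism is chosen before the task, and the estimator after it. The mechanism may depend on $n$, $d$ and $s$.

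**Theorem 5.1.** *For every $f$, $s>0$ and $n\ge1$,*
$$c\,r_n(s,\Lambda_A)\le\liminf_{d\to\infty}R^A_{n,d}\le\sup_{d\ge1}R^A_{n,d}\le C\,r_n(s,\Lambda_A),$$
*where $c>0$ depends only on $s$, and $C$ only on $(s,\varepsilon_0)$. The SIL mechanism attains the upper bound for all $n$, $d$ and $s$. In particular, the risk is $O(1/n)$ uniformly in $d$ if and only if*
$$\int_1^\infty\frac{d\omega}{\omega^{2s+1}\,\mathbb E\exp(-\omega^2e^{-2\mathcal E/3})}<\infty .$$

Table 1 evaluates the rate for several guarantees.

**Table 1.** Order of $\sup_dR^A_{n,d}$ for $n\ge2$. Constants may depend on $s$ and on the privacy parameters other than $\delta$.

| Attribute-level guarantee | Minimax squared error |
|---|---|
| Pure $\varepsilon$ | $(\log n)^{-s}$ |
| Gaussian | slower than every power of $1/n$ |
| $\mathbb P(\mathcal E>\varepsilon)\asymp e^{-\lambda\varepsilon}$, $\lambda>2s/3$ | $n^{-2s/(3\lambda)}$ |
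| The same, $\lambda=2s/3$ | $n^{-1}\log n$ |
| The same, $0<\lambda<2s/3$ | $n^{-1}$ |
| $(\varepsilon,\delta)$ with $\varepsilon>0$ and $1/n\le\delta\le1/2$ | $(n\delta)^{-1}\{\log(1/\delta)\}^{-s}$ |

### 5.2. Individual-Level Privacy

Now fix $d$, protect the whole record, and allow general functions of it. Let
$$R^I_{n,d}=\inf_{Q\ f\text{-DP}}\ \sup_{\varphi\in\mathcal H_s(\mathbb R^d)}\ \inf_T\ \sup_{P\le2\mu}\ \mathbb E(T-P\varphi)^2,$$
and put
$$M=4\sinh^2(\mathcal E/2),\qquad\Lambda_I(\omega)=\mathbb E\min(1,M\omega^{-d}).$$

**Theorem 5.2.** *Let $0<s<d/2$. For every $f$ and $n$, we have $R^I_{n,d}\asymp r_n(s,\Lambda_I)$, with constants that depend only on $(s,d)$. If $J(s,\Lambda_I)<\infty$, an $f$-DP mechanism that does not depend on $n$ gives unbiased estimators with variance $O\{J(s,\Lambda_I)/n\}$ for all these $\varphi$ and $P$.*

The mechanism used here differs from SIL. It encodes the cell containing the record in a grid of random mesh.

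**Corollary 5.1.** *Let $d_*=3$ in the setting of Theorem 5.1, and $d_*=d$ in that of Theorem 5.2. Let $J$ be the corresponding integral.*

(i) *If $\mathbb P(\mathcal E>\varepsilon)=O(e^{-2s\varepsilon/d_*})$, then $J=\infty$. If $\mathbb P(\mathcal E>\varepsilon)\gtrsim\varepsilon^2e^{-2s\varepsilon/d_*}$ for large $\varepsilon$, then $J<\infty$.*

(ii) *Fix $\alpha>1$ and $\rho>0$. Require, in place of $f$-privacy, that the output laws of neighboring records have Rényi divergence of order $\alpha$ at most $\rho$. Then risk $O(1/n)$ is attainable if and only if $\alpha<1+2s/d_*$.*

(iii) *For $f=\beta_c$ with any $c>0$, the integral $J$ is finite for every $s>0$.*

By part (iii), the atom in $\beta_{c,\delta}$ can be deleted as soon as the functions have some positive smoothness. This qualification is necessary.

**Theorem 5.3.** *Suppose that $f(0)=1$. For every $d$ and every $f$-ADP mechanism $Q$, there is a continuous function $g$ on $\mathcal X_d$ such that*
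$$n\,\inf_T\sup_{P\le2\mu}\mathbb E(T-Pg)^2\to\infty .$$

Conversely, if $\delta=1-f(0)>0$, then $\delta^{-1}g(Z)\mathbf 1(\mathcal E=\infty)$ is unbiased with finite variance for every bounded $g$. Thus $f(0)<1$ is exactly the price of the generality that the ZIL mechanism offers.

## 6. Corrected M-Estimation

Let $\psi_\theta(x)$ be the score of a loss, with $\theta$ in a compact convex set $\Theta$, and let $\Psi(\theta)=P\psi_\theta$.

**Condition 1.** There are $\theta_*\in\Theta$ and $\kappa>0$ such that $\langle\Psi(\theta),\theta-\theta_*\rangle\ge\kappa\|\theta-\theta_*\|^2$ for all $\theta\in\Theta$.

This condition makes $\theta_*$ the unique minimizer of the risk on $\Theta$. Let $\tilde\psi_i(\theta)$ be the corrected score of record $i$, obtained from (4.1) with $t=0$. With $\Pi_\Theta$ the Euclidean projection and any $\theta_1\in\Theta$, the analyst computes
$$\theta_{i+1}=\Pi_\Theta\{\theta_i-\gamma_i\tilde\psi_i(\theta_i)\}.\tag{6.1}$$
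This is post-processing, so it uses no further privacy budget.

We first consider regression. Write $X=(U,Y)$ with $U\in\mathbb R^{d-1}$, and let $\psi_\theta(x)=u\,\varphi(y-\theta^\top u)$. Median regression has $\varphi(t)=\mathbf 1(t\le0)-1/2$. For this score, let $\mathcal M_d$ be the set of distributions under which $Y$ given $U$ has density at most 2, and Condition 1 holds with $\Theta=\{\|\theta\|\le1/2\}$ and $\kappa=1/100$. Define
$$R^{\rm med}_{n,d}=\inf_{Q\ f\text{-ADP}}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal M_d}\mathbb E\|\hat\theta-\theta_*\|^2 .$$

**Theorem 6.1.** (i) *Let $\varphi\in\mathcal H_s(\mathbb R)$ and $J(s,\Lambda_A)<\infty$. Suppose that $\Theta$ lies in the unit ball, that Condition 1 holds, and that $Y$ given $U$ has density at most $L$. Under the SIL mechanism, with $\gamma_i=1/(\kappa i)$,*
$$\mathbb E\|\theta_{n+1}-\theta_*\|^2\le C(s,\varepsilon_0)\,\frac{L\,J(s,\Lambda_A)}{\kappa^2}\cdot\frac dn .$$

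(ii) *For every $f$, with an absolute constant $c>0$,*
$$c\,J(\tfrac12,\Lambda_A)\le\liminf_{d\to\infty}\liminf_{n\to\infty}\frac nd R^{\rm med}_{n,d}\le\sup_{n\ge1,\,d\ge2}\frac nd R^{\rm med}_{n,d}\le C(\varepsilon_0)\,J(\tfrac12,\Lambda_A).$$

Taking $\mathcal E=\infty$ shows that $d/n$ is the rate without privacy. By the proof of Corollary 5.1, this rate can be kept uniformly in $d$ under attribute-level Rényi privacy exactly when $\alpha<4/3$.

In a fixed dimension, general non-smooth scores give asymptotically normal estimators.

**Condition 2.** (i) The distribution $P$ has a bounded density. (ii) The coordinates of $\psi_\theta$ extend to functions in a fixed multiple of $\mathcal H_s(\mathbb R^d)$, and $\theta\mapsto\psi_\theta$ is continuous into $L^2(\mathbb R^d)$. (iii) The point $\theta_*$ is interior to $\Theta$, and $\Psi(\theta)=V(\theta-\theta_*)+O(\|\theta-\theta_*\|^2)$ for a matrix $V$.

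**Theorem 6.2.** *Assume Conditions 1 and 2 and $J(s,\Lambda_A)<\infty$. Use the SIL mechanism with $A=I_d$ and $\gamma_i=i^{-2/3}$, and let $\bar\theta_n=n^{-1}\sum_{i\le n}\theta_i$. Then*
$$\sqrt n(\bar\theta_n-\theta_*)\xrightarrow{d}N(0,V^{-1}\Sigma V^{-\top}),\qquad\Sigma=\mathrm{Cov}\,\tilde\psi_1(\theta_*).$$

## 7. Discussion

For the classes studied here, versatile root-$n$ estimation does not require publishing any record exactly. It does require a privacy loss with a sufficiently heavy tail, and Theorems 5.1 and 5.2 say how heavy. This is still a real cost. With an exponential tail, the largest of the $n$ budgets has order $\log n$, so a few records are only weakly protected.

The cost arises because the release is made once, before the analysis. If each respondent could see the current iterate $\theta_i$, they could report noisy covariates and an independently randomized residual sign. The debiased product would give the rate $d/n$ for median regression under pure ADP. Liu and Hu (2026) develop locally private online quantile regression by privatizing the update itself.

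Our results have limitations. The rates are sharp up to constants, which we have not optimized. Unlike the corrected loss of Lu, Chen and Qiu, (4.1) requires a Fourier inversion, and our bounds assume a bounded density. For regression the inversion is one-dimensional, and only the conditional density of the response must be bounded. Finally, the lower bounds concern mechanisms that act on each record separately. They do not apply to a curator who pools the records before randomizing.

## Supplementary Material

We use one elementary fact repeatedly. If $w\ge0$ is nondecreasing and $b\ge1$, then
$$\int_1^\infty\omega^{-2s-1}w(\omega)\,d\omega\asymp\sum_{j\ge0}4^{-js}w(b2^j)\asymp\sum_{j\ge1}4^{-js}w(2^j),\tag{S.1}$$
with constants that depend only on $(s,b)$.

### S1. Proofs for Section 3

**Proof of Theorem 3.1.** For $\varepsilon\le1$, shifting $\mathrm{SIL}(\varepsilon)$ by at most one changes its density by a factor of at most $e^\varepsilon$. For $1<\varepsilon<\infty$, the density lies between $h^2e^{-|t|}/2$ and $h^{-1}e^{-|t|}/2$, so the factor is at most $eh^{-3}=e^\varepsilon$. Given $\mathcal E$, the mechanism is therefore $\mathcal E$-ADP, and Proposition 2.1(iii) applies. If $f(0)=1$, then $\mathcal E<\infty$ almost surely and the noise has a density. ∎

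For $\varepsilon\ge\varepsilon_0$, the variance $\sigma_\varepsilon^2$ and the characteristic function of $\mathrm{SIL}(\varepsilon)$ satisfy
$$\sigma_\varepsilon^2\le9\varepsilon_0^{-2}e^{-2\varepsilon/3},\qquad\chi_\varepsilon(t)\ge e^{-\sigma_\varepsilon^2t^2/2},\qquad|\chi_\varepsilon'|\le\chi_\varepsilon/\varepsilon_0.\tag{S.2}$$
Indeed, $\sigma_\varepsilon^2=2/\varepsilon^2$ for $\varepsilon\le1$, and $\sigma_\varepsilon^2\le4h^2$ otherwise. Moreover, $\chi_\varepsilon$ is a mixture of functions $(1+b^2t^2)^{-1}$ with $b\le1/\varepsilon_0$. Each is at least $e^{-b^2t^2}$, which gives the second bound by Jensen's inequality. Each has logarithmic derivative at most $b$ in absolute value, which gives the third.

**Proof of Proposition 3.1.** Put $F(t)=\mathbb P(\|X-X'\|^2\le t)$, and fix $t>0$. Choose $l$ uniformly from $\{1,\dots,d\}$. Let $\tilde X$ be $X$ with its $l$th coordinate replaced by an independent uniform variable. Consider the set of outputs
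$$B=\big\{z\in\mathcal X_d:\ \|X-z\|^2\le t,\ \ |X_l-z_l|\le2\sqrt{t/d},\ \ |\tilde X_l-z_l|\ge1/4\big\}.$$

Suppose first that the input is $X$. If the first condition holds, the second holds for at least three quarters of the indices $l$. The third then has conditional probability at least $1/2$. Hence $\mathbb E\,Q_X(B)\ge3F(t)/8$.

Suppose next that the input is $\tilde X$, which also has law $\mu$. Every $z\in B$ satisfies $\|\tilde X-z\|^2\le t+1$, an event of probability $F(t+1)$. On this event, the third condition holds for a fraction at most $16(t+1)/d$ of the indices. Given $\tilde X$, the output and $l$, the coordinate $X_l$ is uniform, so the second condition has probability at most $4\sqrt{t/d}$. Hence
$$\mathbb E\,Q_{\tilde X}(B)\le64\{(t+1)/d\}^{3/2}F(t+1).$$

Apply (2.1) conditionally on $(X,\tilde X,l)$, with $u=[d/\{81(t+1)\}]^{3/2}$. Writing $W=de^{-2\mathcal E/3}/81$, we obtain
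$$F(t)\le\tfrac14F(t+1)+\tfrac83\,\mathbb P(W<t+1).$$
Integrate over $t>0$ against $ae^{-at}dt$, where $a=\omega^2/d\le1/2$. Since $e^a\le2$,
$$\mathbb Ee^{-a\|X-X'\|^2}\le\tfrac12\,\mathbb Ee^{-a\|X-X'\|^2}+\tfrac{16}3\,\mathbb Ee^{-aW}.$$
The claim follows because $\mathbb Ee^{-aW}=\Lambda_A(\omega/9)$. ∎

### S2. Proof of Theorem 4.1

Two nondecreasing functions of $\mathcal E$ are nonnegatively correlated. Together with (S.2), this gives
$$\Gamma(\omega)\ge\mathbb E\big[\exp(-36\varepsilon_0^{-2}\|\omega\|^2e^{-2\mathcal E/3});\ \mathcal E\ge\varepsilon_0\big]\ge\varepsilon_0\Lambda_A(6\|\omega\|/\varepsilon_0).\tag{S.3}$$
By conditional independence of the noise coordinates,
$$\begin{aligned}\mathbb E\big[e^{i\omega^\top AZ}\mid X,\mathcal E\big]&=K_{\mathcal E}(\omega)e^{i\omega^\top AX},\\ \mathbb E\big[\{Z_l-ib_{\mathcal E,l}(\omega)\}e^{i\omega^\top AZ}\mid X,\mathcal E\big]&=K_{\mathcal E}(\omega)X_le^{i\omega^\top AX}.\end{aligned}\tag{S.4}$$
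Write $\varphi=\varphi^{\rm lo}+\varphi^{\rm hi}$ with $\varphi^{\rm lo}=\zeta(D)\varphi$, so that $\varphi^{\rm hi}\in L^2$. Split (4.1) according to the two terms of $m_\varepsilon$.

*Low frequencies.* By the Khintchine and Minkowski inequalities, each moment of $AN$ is bounded uniformly in $d$, $A$ and $\varepsilon\ge\varepsilon_0$. Hence each derivative of $K_\varepsilon$ and of $\Gamma$ is uniformly bounded. On $\|\omega\|\le2$, both $\Gamma$ and $\chi_\varepsilon((A^\top\omega)_l)$ are bounded below by a positive function of $\varepsilon_0$.

The compactly supported multipliers $K_\varepsilon\zeta/\Gamma$ and $b_{\varepsilon,l}K_\varepsilon\zeta/\Gamma$ are therefore Fourier transforms of kernels with uniformly bounded $L^1$ norms. Since $|\varphi|\le1$, the low-frequency parts of (4.1) have second moments at most $C$. By (S.4), Fubini's theorem and the definition of $\Gamma$, their means are $\mathbb E\varphi^{\rm lo}(AX)$ and $\mathbb E\{X_l\varphi^{\rm lo}(AX)\}$.

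*High frequencies.* Put
$$H_t=\int_{\|\omega\|>1}\frac{|\hat\varphi|^2}{\Gamma+t}.$$
Summing over dyadic shells and using (S.3) and (S.1), we get $H_{1/n}\le Cnr_n(s,\Lambda_A)$ and $H_0\le CJ(s,\Lambda_A)$.

Given $(\mathcal E,N)$, the vector $AZ$ has density at most $L$. By Plancherel's identity, the high-frequency part of $\tilde\varphi$ is defined almost surely, and its second moment is at most
$$L\int_{\|\omega\|>1}\frac{|\hat\varphi|^2\,\Gamma}{(\Gamma+t)^2}\le LH_t .$$
For $\tilde\varphi_l$, use $Z_l^2\le1/2+2N_l^2$ and (S.2) to obtain the bound $CLH_t$.

By (S.4) and Parseval's identity, the means of the high-frequency parts are $\mathbb Eg(AX)$ and $\mathbb E\{X_lg(AX)\}$, where $g=\{\Gamma/(\Gamma+t)\}(D)\varphi^{\rm hi}$. For $t=0$ this proves (ii).

The density of $AX$ has squared $L^2$ norm at most $L$. So for $t=1/n$, the squared bias of $\tilde\varphi$ is at most
$$L\int_{\|\omega\|>1}\frac{|\hat\varphi|^2\,t^2}{(\Gamma+t)^2}\le\frac{LH_{1/n}}n .$$
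The mean squared error is thus at most $C(1+LH_{1/n})/n$. Since $r_n\ge1/(4sn)$, part (i) follows. ∎

### S3. Two Lemmas for Lower Bounds

For a mechanism $Q$, let $X\sim\mu$, let $O$ be the output, and define
$$I_Q(v)=\mathbb E\big|\mathbb E\{v(X)\mid O\}-\mu v\big|^2 .$$
Let $X'$ be a conditionally independent draw from the law of $X$ given $O$. Then $X'\sim\mu$, the map from $X$ to $X'$ is a post-processing of $Q$, and
$$I_Q(v)\le\mathbb E\,v(X)\overline{v(X')}.\tag{S.5}$$

**Lemma S1.** *Let $v_1,\dots,v_k$ be bounded real functions with $\mu v_l=0$. Suppose that the distributions $P_\tau=P_0+\sum_l\tau_lv_l\,\mu$ satisfy $P_\tau\ge\mu/2$ for $\tau\in[-\eta,\eta]^k$. Let $\vartheta$ be a $C^1$ map from this cube to $\mathbb R^k$ with $|\mathrm{div}\,\vartheta|\ge b$. Then every estimator $T$ based on $n$ outputs of $Q$ satisfies*
$$\sup_\tau\mathbb E_\tau\|T-\vartheta(\tau)\|^2\ge\frac{b^2}{4n\sum_lI_Q(v_l)+k\pi^2/\eta^2}.$$

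*Proof.* Write $QP$ for the output law under $P$. The score of one output for $\tau_l$ is $e_l\cdot dQ\mu/dQP_\tau$, where $e_l=\mathbb E\{v_l(X)\mid O\}$ is computed under $\mu$. The density ratio is at most 2, so the Fisher information for $\tau_l$ is at most $2I_Q(v_l)$.

Give the $\tau_l$ independent priors with density $\eta^{-1}\cos^2\{\pi\tau_l/(2\eta)\}$, each of which has Fisher information $\pi^2/\eta^2$. The multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $(\mathbb E\,\mathrm{div}\,\vartheta)^2$ divided by the trace of the expected sample information plus that of the prior information. This implies the claim. ∎

**Lemma S2.** *Let $a$ be a random index with finitely many values. For $j=1,\dots,m$, let $g_j$ and $v_j$ be bounded real functions, depending on $a$, such that*
$$|v_j|\le2,\qquad\mu v_j=0,\qquad\mu(g_jv_j)\ge1/3,\qquad\mathbb E_aI_Q(v_j)\le11\Lambda(2^j).$$
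*Then there are a value of $a$ and signs $\varsigma_j$ with the following property. For $g=\sum_j\varsigma_j2^{-js}g_j$, the minimax risk of estimating $Pg$ from $n$ outputs of $Q$, over $P\le\frac43\mu$, is at least $c_sS_m$, where*
$$S_m=\sum_{j=1}^m\frac{4^{-js}}{1+n\Lambda(2^j)}.$$

*Proof.* Put $c_j=2^{-js}/\{1+n\Lambda(2^j)\}$, $v=\sum_j\varsigma_jc_jv_j$ and $\eta=1/(6\sum_jc_j)$. Then $|\tau v|\le1/3$ for $|\tau|\le\eta$.

Average over $a$ and over independent uniform signs. The cross terms vanish, so $\mathbb E\,\mu(gv)\ge S_m/3$ and $n\,\mathbb EI_Q(v)\le11S_m$. Also
$$\Big(\sum_jc_j\Big)^2\le2\sum_ic_i\sum_{j\ge i}2^{-js}\le C_sS_m .$$
Let $R$ be the largest minimax risk over all choices of $a$ and the signs. Lemma S1 with $P_0=\mu$ gives $\{\mu(gv)\}^2\le R\{4nI_Q(v)+\pi^2/\eta^2\}$ for each choice. Averaging and using Jensen's inequality, we get $S_m^2/9\le RC_s'S_m$. ∎

### S4. Proof of Theorem 5.1

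The upper bound is Theorem 4.1(i). For the lower bound, fix $m$ and put $\omega_j=13\cdot2^j$. Let $d\ge\omega_m^2$, and let $a$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $w(u)=\{\sin(u/2)/(u/2)\}^2$, which is the characteristic function of a law on $[-1,1]$. Set
$$g_j(x)=w(a^\top x)\cos(\omega_ja^\top x),\qquad v_j(x)=\cos(\omega_ja^\top x)-\mathbb E_\mu\cos(\omega_ja^\top X).$$

We have $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. By (S.5) and Proposition 3.1, every $f$-ADP mechanism therefore satisfies
$$\mathbb E_aI_Q(v_j)\le\mathbb E\prod_{l=1}^d\cos\frac{\omega_j(X_l-X_l')}{\sqrt d}\le\mathbb E\exp\Big(-\frac{\omega_j^2\|X-X'\|^2}{2d}\Big)\le11\Lambda_A(2^j).$$

Under $\mu$, the law of $a^\top X$ does not depend on $a$, and it tends to $N(0,1/12)$. The limit of $\mu(g_jv_j)$ as $d\to\infty$ is thus at least
$$\tfrac12e^{-1/24}-\tfrac12e^{-(2\omega_j-1)^2/24}-e^{-\omega_j^2/24}>\tfrac13 .$$
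So Lemma S2 applies for all $d$ beyond a threshold that depends only on $m$.

The function $w(u)\cos(\omega_ju)$ has bounded $L^2$ norm, and its spectrum lies within distance one of $\pm\omega_j$. Hence $w(u)\sum_j\varsigma_j2^{-js}\cos(\omega_ju)$, multiplied by a positive constant depending only on $s$, belongs to $\mathcal H_s(\mathbb R)$.

Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). Thus $a^\top X$ has density at most $\frac43\sqrt2<2$ whenever $P\le\frac43\mu$. It follows that $\liminf_dR^A_{n,d}\ge cS_m$. Let $m\to\infty$ and use (S.1). ∎

### S5. Proofs for Section 5.2

Let $\mathcal D(t)=\mathbb E\min(M,t)$ and $k_j=2^{jd}$, so that $\Lambda_I(2^j)=\mathcal D(k_j)/k_j$. The next lemma is in the spirit of the trace bounds of Barnes, Chen and Özgür (2020) for pure privacy. Choosing perturbations in the least informative directions follows Acharya, Canonne and Tyagi (2020).

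**Lemma S3.** *If $Q$ is $f$-DP and $\Xi\subset\mathbb Z^d$ has $k$ elements, then $\sum_{\xi\in\Xi}I_Q(e^{2\pi i\xi^\top x})\le8\mathcal D(k)$.*

*Proof.* By martingale convergence, it suffices to treat mechanisms with finitely many outputs. Let $1+u_o$ be the density of $X\sim\mu$ given the output $o$. Let $H(u)=u^2$ for $|u|\le k$, and $H(u)=2k|u|-k^2$ otherwise.

Split $u_o=u'+u''$, where $u''=u_o\mathbf 1(u_o>k)$. Then $\|u''\|_1\le1$, and Bessel's inequality gives
$$\sum_{\xi\in\Xi}\big|\mu(u_oe^{2\pi i\xi^\top x})\big|^2\le2\|u'\|_2^2+2k\|u''\|_1^2\le2\,\mu H(u_o).$$

The mean of $\mu H(u_O)$ is the average over $x$ of the Csiszár divergence of $Q_x$ from $Q\mu$ generated by $H(\cdot-1)$. By convexity and Proposition 2.1(i), it is at most the mean of this divergence for randomized response with parameter $\mathcal E$. That response has $\chi^2$-divergence $M$, and $H(u)\le\min(u^2,2k|u|)$. The mean is therefore at most $\mathbb E\min(M,4k)\le4\mathcal D(k)$. ∎

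**Proof of Theorem 5.2.**

*Lower bound.* By Lemma S3, each box $\{2^j,\dots,2^{j+1}-1\}^d$ contains a point $\xi_j$ such that $v_j(x)=\cos(2\pi\xi_j^\top x)$ has $I_Q(v_j)\le8\Lambda_I(2^j)$. Apply Lemma S2 with $g_j=v_j$.

Multiply the resulting $g$ by a fixed smooth, compactly supported function that equals one on $\mathcal X_d$. The Fourier transform of this cutoff decays rapidly, so the product lies in $C_{s,d}\,\mathcal H_s(\mathbb R^d)$. Letting $m\to\infty$ gives the bound.

*Upper bound: choice of the mesh.* Let $m=\sup\{j\ge0:n\Lambda_I(2^j)\ge1\}$. If this set is empty, the estimator $T=0$ suffices. Otherwise put $\varrho=2^{(d-2s)/2}>1$ and, for $0\le j\le m$,
$$u_j=(1-1/\varrho)\inf_{j\le l\le m}\varrho^{j-l}\mathcal D(k_l).$$
Then $\sum_{i\le j}u_i\le\mathcal D(k_j)$, and
$$\sum_{j\le m}\frac{4^{-js}k_j}{u_j}\le C\sum_{j\le l\le m}\frac{\varrho^{j+l}}{\mathcal D(k_l)}\le C'\sum_{l\le m}\frac{4^{-ls}}{\Lambda_I(2^l)}.\tag{S.6}$$
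Since $\mathcal D$ is continuous, there are points $0=y_{-1}\le y_0\le y_1\le\cdots$ with $y_j\le k_j$ and $\mathcal D(y_j)-\mathcal D(y_{j-1})=u_j$. Thus the length $\ell_j$ of $(y_{j-1},y_j]\cap(0,M)$ has mean $u_j$ and is at most $k_j$.

Given $0<M<\infty$, choose a level $\nu$ by tossing a fair coin:

- On heads, $\nu$ is the largest $j$ with $k_j\le M$.
- On tails, draw $y$ uniformly from $(0,M)$, and let $\nu$ be the index $j$ with $y\in(y_{j-1},y_j]$.

Set $\nu=0$ if the required index does not exist or if $M=0$. Put $\pi_*=\min(1,M/k_\nu)$. If $M=\infty$, set $\nu=\infty$ and $\pi_*=1$. Then
$$\Gamma_j:=\mathbb E[\pi_*;\ \nu\ge j]\ge\tfrac12\mathbb P(M\ge k_j)+\tfrac12\mathbb E[\ell_j/k_j;\ M<k_j]\ge\frac{u_j}{2k_j}.\tag{S.7}$$

*The mechanism.* Publish $\mathcal E$, $\nu$ and a uniformly shifted grid of mesh $2^{-\nu}$. For each cell $c$ that meets $\mathcal X_d$, publish an independent bit $B_c$. The bit has mean $1/2$ if $X\in c$, and mean $p_0=1/(1+e^{\mathcal E})$ otherwise. This is the unary encoding of Wang et al. (2017), and its likelihood ratios are at most $(1-p_0)/p_0=e^{\mathcal E}$. If $M=\infty$, publish $X$ in place of the grid and bits. The mechanism is $f$-DP by Proposition 2.1(iii).

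For $0<M<\infty$, the variables $\tilde B_c=(B_c-p_0)/(1/2-p_0)$ are conditionally independent, with mean $\mathbf 1(X\in c)$ and variance $4/M+\mathbf 1(X\in c)$.

*The estimator.* Multiply $\varphi^{\rm lo}$ by a smooth cutoff that equals one on $\mathcal X_d$. We may then write $\varphi=\sum_{j\ge0}\varphi_j$ in $L^2$, with $\|\varphi_j\|_2^2\le C4^{-js}$. Here $\varphi_0$ has spectrum in $\{\|\omega\|\le2\}$, and $\varphi_j$ has spectrum in $\{2^j<\|\omega\|\le2^{j+1}\}$ for $j\ge1$.

The center of the cell containing $X$ equals $X$ plus uniform noise. The characteristic function $K$ of this noise is at least $(\sin1)^d$ on $\{\|\omega\|\le2^{\nu+1}\}$. With $z_c$ the center of cell $c$, set
$$G=\sum_{j\le\min(\nu,m)}\frac{\pi_*}{\Gamma_j}\,(1/K)(D)\varphi_j,\qquad T_1=\sum_c\tilde B_c\,G(z_c).$$
If $M=\infty$, take $K=1$ and $T_1=G(X)$. If $M=0$, take $T_1=0$.

Then $\mathbb ET_1=\sum_{j\le m}P\varphi_j$. For $P\le2\mu$ and $M>0$, averaging over the shift gives $\mathbb E(T_1^2\mid\mathcal E,\nu)\le8\|G\|_2^2/\pi_*$. The spectra are disjoint, so $\mathbb ET_1^2\le C\sum_{j\le m}4^{-js}/\Gamma_j$.

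By (S.6) and (S.7), the average over $n$ records has mean squared error at most
$$C\sum_{j\le m}\frac{4^{-js}}{n\Lambda_I(2^j)}+C\sum_{j>m}4^{-js}\le C'r_n(s,\Lambda_I).$$
If $J(s,\Lambda_I)<\infty$, the same construction with $m=\infty$ proves the last assertion. ∎

**Proof of Corollary 5.1 and Table 1.** We have $\Lambda_A(\omega)\ge e^{-1}\mathbb P(\mathcal E\ge3\log\omega)$, and $\Lambda_I(\omega)\ge\frac14\mathbb P(\mathcal E\ge d\log\omega)$ for $\omega\ge2$. This gives the second part of (i).

Now suppose that $\mathbb P(\mathcal E>\varepsilon)\le Ce^{-\lambda\varepsilon}$. With an independent $W\sim\mathrm{Exp}(1)$,
$$\Lambda_A(\omega)=\mathbb P(e^{\mathcal E/3}\ge\omega W^{-1/2})=O(\omega^{-3\lambda}).$$
For $\lambda<1$, the inequality $M\le e^{\mathcal E}$ gives $\mathcal D(t)=O(t^{1-\lambda})$, so $\Lambda_I(\omega)=O(\omega^{-d\lambda})$. Taking $\lambda=2s/d_*$ completes (i).

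For (ii), Markov's inequality shows that a pair obeying the Rényi bound satisfies $P_0(B)\le uP_1(B)+e^{(\alpha-1)\rho}u^{1-\alpha}$. All such pairs therefore obey one trade-off function $f$ with $\delta_f(u)=O(u^{1-\alpha})$. Since $\mathbb P(e^{\mathcal E}>2u)\le3\delta_f(u)$ for $u\ge1$, part (i) gives $J=\infty$ when $\alpha-1\ge2s/d_*$.

If instead $\alpha-1<2s/d_*$, choose $\lambda$ strictly between these two numbers. Let $\mathcal E$ be exponential with rate $\lambda$ with a small probability, and zero otherwise. Then $J<\infty$. The Rényi divergence is at most $(\alpha-1)^{-1}\log\mathbb Ee^{(\alpha-1)\mathcal E}$, which is below $\rho$ when that probability is small enough.

For (iii), formula (2.2) gives $\mathbb P(\mathcal E>\varepsilon)\ge\frac12\{1-e^{-c^2/(2\varepsilon)}\}$.

For Table 1, the bounds above give $\Lambda_A(\omega)\asymp\omega^{-3\lambda}$ for an exponential tail. They also show that $\Lambda_A$ decays faster than every power under Gaussian privacy. Under $(\varepsilon,\delta)$-privacy, including $\delta=0$, we have $\Lambda_A(\omega)=\delta+(1-\delta)\exp(-\omega^2e^{-2\varepsilon/3})$. Substitution into $r_n$ gives the entries. ∎

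**Proof of Theorem 5.3.** Drawing the other attributes uniformly turns $Q$ into an $f$-DP mechanism for the first attribute. Since $\mathcal E<\infty$ almost surely, $\mathcal D(k)/k\to0$. By Lemma S3 there are distinct positive integers $\xi_j$ such that $v_j(x)=\cos(2\pi\xi_jx_1)$ has $I_Q(v_j)\le8^{-j}$.

Let $g=\sum_{j\ge1}2^{-j}v_j$, which is continuous. Apply Lemma S1 with $P_0=\mu$, the single function $v_j$ and $\eta=1/2$. The risk is at least $4^{-j-1}/(4n8^{-j}+4\pi^2)$. So the lower limit of $n$ times the risk is at least $2^j/16$ for every $j$. ∎

### S6. Proofs for Section 6

We use jointly measurable versions of the corrected scores. These exist because the scores are $L^2$ limits of their band-limited truncations.

**Proof of Theorem 6.1(i).** Take $A=(-\theta^\top,1)$. Its norm is at most $\sqrt2$, and $AX$ has density at most $L$. By Theorem 4.1(ii), $\mathbb E\tilde\psi_i(\theta)=\Psi(\theta)$ and $\mathbb E\|\tilde\psi_i(\theta)\|^2\le B:=CLdJ(s,\Lambda_A)$.

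Let $e_i=\mathbb E\|\theta_i-\theta_*\|^2$. Since the projection is a contraction, Condition 1 gives
$$e_{i+1}\le(1-2\kappa\gamma_i)e_i+B\gamma_i^2.\tag{S.8}$$
With $\gamma_i=1/(\kappa i)$, we get $e_2\le B/\kappa^2$ and
$$i(i-1)e_{i+1}\le(i-1)(i-2)e_i+B/\kappa^2\qquad(i\ge2).$$
Summation gives $e_{n+1}\le B/(\kappa^2n)$. ∎

**Proof of Theorem 6.1(ii).** The upper bound follows from (i), since the median score is a constant multiple of a member of $\mathcal H_{1/2}(\mathbb R)$. For the lower bound, put $p=d-1$ and write $\Psi_P(\theta)=P\psi_\theta$.

*Step 1: curvature.* Let $P\ge\mu/2$ and $\theta,\theta'\in\Theta$, and put $\Delta=\theta'-\theta$. The integrand of $\langle\Psi_P(\theta')-\Psi_P(\theta),\Delta\rangle$ is nonnegative. This quantity is therefore at least
$$\tfrac12\,\mathbb E_\mu\big[(\Delta^\top U)^2;\ |\theta^\top U|\le\tfrac12,\ |\theta'^\top U|\le\tfrac12\big]\ge\frac{1-2^{-1/2}}{24}\|\Delta\|^2\ge\frac{\|\Delta\|^2}{100}.$$
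Here we used the Cauchy–Schwarz inequality, the bound $\mathbb E_\mu(\Delta^\top U)^4\le3\|\Delta\|^4/144$, and Chebyshev's bound $1/6$ for the excluded event. Hence every $P$ with uniform $U$, density in $[1/2,2]$ and a zero of $\Psi_P$ in $\Theta$ belongs to $\mathcal M_d$, and $\theta_*$ is that zero.

*Step 2: base distributions.* For $a\in\{\pm p^{-1/2}\}^p$, put $S=a^\top U$ and $\theta_a=a/8$. Under $\tilde P_a$, let $U$ be uniform, and let $Y$ given $U$ be uniform on $\mathrm{sign}(S)\,[1/4,1/2]$.

The variables $a_lU_l$ are exchangeable, so $\Psi_\mu(\theta_a)$ and $\Psi_{\tilde P_a}(\theta_a)$ are multiples of $a$. Since $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge1/6$,
$$0\le a^\top\Psi_\mu(\theta_a)\le\tfrac1{96},\qquad a^\top\Psi_{\tilde P_a}(\theta_a)\le-\tfrac12\mathbb E|S|+\tfrac12\mathbb ES^2\le-\tfrac1{24}.$$
Thus some mixture $P_a=(1-\lambda)\mu+\lambda\tilde P_a$ with $0\le\lambda\le1/5$ has $\Psi_{P_a}(\theta_a)=0$. Its density lies in $[4/5,8/5]$.

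*Step 3: perturbations.* Fix $m$, and put
$$\lambda_k=\Lambda_A(k/17),\qquad c_k=\frac1{k\lambda_k},\qquad\Sigma_m=\sum_{k=1}^m\frac1{k^2\lambda_k},\qquad w(t)=-\sum_{k=1}^mc_k\sin(2\pi kt).$$
Let $v_l(x)=u_l\,w(y-\theta_a^\top u)$ and $P_{a,\tau}=P_a+\sum_{l\le p}\tau_lv_l\,\mu$. Each $v_l$ integrates to zero in $y$, so $U$ remains uniform. For small $\tau$, the density lies in $[1/2,2]$.

The conditional density of $Y$ is continuous except at $\pm1/4$ and $\pm1/2$. Hence $(\theta,\tau)\mapsto\Psi_{P_{a,\tau}}(\theta)$ is $C^1$ near $(\theta_a,0)$. Its $\theta$-derivative $V$ at that point is symmetric, with $I/100\preceq V\preceq I/6$. Its $\tau$-derivative there is $B=\mathbb E\{UU^\top h(S/8)\}$, where
$$h(t)=\mathbf 1(|t|\le\tfrac12)\sum_{k=1}^m\frac{c_k}{2\pi k}\big[1-\cos\{2\pi k(t+\tfrac12)\}\big]\ge0 .$$

As $p\to\infty$, we have $\mathrm{tr}(B)/p\to\mathbb Eh(G/8)/12$ with $G\sim N(0,1/12)$. The mean of each bracket over $\{|G/8|\le1/2\}$ is positive, and it has a positive limit as $k\to\infty$ by the Riemann–Lebesgue lemma. Hence $\mathrm{tr}(B)\ge cp\Sigma_m$ for large $p$, with an absolute constant $c>0$.

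By the implicit function theorem, $\Psi_{P_{a,\tau}}$ has a zero $\vartheta(\tau)$ that is $C^1$ near $\tau=0$, with $\vartheta(0)=\theta_a$ and derivative $-V^{-1}B$ there. Since $B$ is positive semidefinite, $\mathrm{tr}(V^{-1}B)\ge6\,\mathrm{tr}(B)$. So there is $\eta>0$, independent of $n$, $Q$ and $a$, such that on $[-\eta,\eta]^p$ we have $P_{a,\tau}\in\mathcal M_d$, $P_{a,\tau}\ge\mu/2$ and
$$|\mathrm{div}\,\vartheta|\ge cp\Sigma_m.\tag{S.9}$$

*Step 4: information.* Let $X'=(U',Y')$ be as in (S.5). The joint law of $(X,X')$ does not depend on $a$, and
$$\sum_lI_Q(v_l)\le\mathbb E\big[U^\top U'\,w(Y-\theta_a^\top U)\,w(Y'-\theta_a^\top U')\big].$$
Expand $w$ in exponentials and average over uniform $a$. Use $|U^\top U'|\le p/4$ and the bound on the cosine from Section S4. With $b=\pi^2/32$ and $p$ large, this gives
$$\frac1p\,\mathbb E_a\sum_lI_Q(v_l)\le\sum_{k,k'\le m}c_kc_{k'}\sum_\pm\mathbb E\exp\big(-b\|kU\pm k'U'\|^2/p\big).$$
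Next,
$$\|kU\pm k'U'\|^2=kk'\|U\pm U'\|^2+(k-k')(k\|U\|^2-k'\|U'\|^2).$$
Both $U$ and $U'$ are uniform. The last term divided by $p$ is therefore bounded, and it converges in mean to $(k-k')^2/12$, uniformly in $Q$.

Treat $Y$ as internal randomness. Then the maps from $U$ to $U'$ and from $U$ to $-U'$ are $f$-ADP on $\mathcal X_p$. By Proposition 3.1, each expectation above is at most
$$11\,e^{-b(k-k')^2/12}\,\lambda_{\min(k,k')}+o(1).$$
For $k\le k'$, we have
$$c_kc_{k'}\lambda_k=\frac1{kk'\lambda_{k'}}\le\frac{1+k'-k}{k'^2\lambda_{k'}}.$$
Summation shows that, for all large $p$ and every $f$-ADP mechanism $Q$, some $a$ satisfies $\sum_lI_Q(v_l)\le Cp\Sigma_m$, with an absolute constant $C$.

*Step 5: conclusion.* Lemma S1 and (S.9) give $\liminf_nnR^{\rm med}_{n,d}\ge c'p\Sigma_m$ for all large $d$. Finally let $m\to\infty$. Since $\Lambda_A$ is nonincreasing, $\Sigma_\infty\ge c''J(1/2,\Lambda_A)$. ∎

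**Proof of Theorem 6.2.** We follow the averaging argument of Polyak and Juditsky (1992). As in Section S2, with $L$ a bound for the density,
$$\mathbb E\|\tilde\psi_1(\theta)-\tilde\psi_1(\theta_*)\|^2\le L\int\frac{\|\hat\psi_\theta-\hat\psi_{\theta_*}\|^2}{\Gamma}.$$
The right side is bounded on $\Theta$. It tends to zero as $\theta\to\theta_*$, by Condition 2(ii) and dominated convergence over the dyadic shells.

Inequality (S.8) gives $e_i=O(i^{-2/3})$. Its conditional form and the theorem of Robbins and Siegmund (1971) show that $\|\theta_i-\theta_*\|$ converges almost surely, and the limit must be zero. Since $\sum_i\gamma_i^2<\infty$, also $\gamma_i\tilde\psi_i(\theta_i)\to0$ almost surely.

The projection in (6.1) is therefore eventually inactive, and from then on $\tilde\psi_i(\theta_i)=(\theta_i-\theta_{i+1})/\gamma_i$. Summation by parts gives $\sum_{i\le n}\tilde\psi_i(\theta_i)=O_P(n^{1/3})$.

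On the other hand,
$$\tilde\psi_i(\theta_i)=\tilde\psi_i(\theta_*)+V(\theta_i-\theta_*)+O(\|\theta_i-\theta_*\|^2)+\xi_i,$$
where $\xi_i=\tilde\psi_i(\theta_i)-\tilde\psi_i(\theta_*)-\Psi(\theta_i)$ are martingale differences with $\mathbb E\|\xi_i\|^2\to0$. Summing over $i$ yields
$$\sqrt n\,V(\bar\theta_n-\theta_*)=-n^{-1/2}\sum_{i\le n}\tilde\psi_i(\theta_*)+o_P(1).$$
Condition 1 makes $V$ invertible, and the central limit theorem completes the proof. ∎
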